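# Decentralized Protection against SIS Epidemics in Arbitrary Networks: Equilibria and the Tight Price of Anarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A host that buys protection against a virus also protects others, but it ignores this benefit when it decides. Trajanovski, Hayel, Altman, Wang and Van Mieghem modeled the decision as a game in which a node pays either an investment cost $C$, or $H$ times its steady-state infection probability in the $N$-intertwined mean-field SIS model. They bounded the Price of Anarchy (PoA) on complete and complete bipartite graphs. We analyze the same game on arbitrary undirected graphs.

Fix $C/H$ and let $11\le\Delta<N$. The worst PoA over all spreading rates and all graphs with at most $N$ nodes and degrees at most $\Delta$ is $\Theta(\Delta+N^{2/3})$ if $C<H$, and $\Theta(\Delta^{1/3}N^{2/3})$ if $C\ge H$. This holds for both pure and mixed equilibria. For pure equilibria with $C<H$ and $1\ll\Delta\ll N^{2/3}$, we also find the leading constant. A pure equilibrium can fail to exist, and for each fixed spreading rate, deciding existence is NP-hard when $C/H<1$ is close enough to $1$. In the multi-communities network, where only a heuristic was given, a greedy procedure always finds a pure equilibrium.

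## I. Introduction

In the Susceptible Infected Susceptible (SIS) model, a virus crosses each link at rate $\beta$ and each infected node recovers at rate $\delta$. The $N$-intertwined mean-field approximation (NIMFA) [2] assigns to every node a steady-state infection probability, which depends on the whole topology. Immunizing one node can therefore change the risk of distant nodes, especially near the epidemic threshold.

Trajanovski *et al.* [1] introduced a game in which each node either buys immunity at cost $C$ or pays $H$ times its infection probability. Their main result concerns the complete graph on $N$ nodes. There the game has a potential, and hence a pure equilibrium. Above the epidemic threshold, its Price of Anarchy (PoA) is at most $N/(N-1-1/\tau)$, where $\tau=\beta/\delta$. Their analysis needs a family of graphs that is closed under node removal and has explicit steady states. We remove this restriction by comparing steady states without computing them.

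The contributions are the following.

1. We bound the PoA on every undirected graph, for every spreading rate and for all pure and mixed equilibria. For fixed $C/H$ and maximum degree $\Delta$, the bound is $O(\Delta+N^{2/3})$ if $C<H$ and $O(\Delta^{1/3}N^{2/3})$ if $C\ge H$. Both orders are attained for $11\le\Delta<N$. For pure equilibria with $C<H$ and $1\ll\Delta\ll N^{2/3}$, the leading constant is attained as well (Theorem 1).
2. We prove a spectral bound for graphs whose minimum degree exceeds $1/\tau$. It implies the complete-graph bound of [1], extends it to mixed equilibria and removes its divergence at the threshold.
3. We show that the potential structure does not extend to all graphs: there is a game on 12 nodes with no pure equilibrium. For each $\tau$, and for $C/H<1$ close enough to $1$, deciding existence is NP-hard.
4. We prove that the multi-communities game of [1] always has a pure equilibrium, and we find one with at most one steady-state evaluation per player.

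Section II reviews earlier work and Section III gives the epidemic estimates. Sections IV, V and VI treat the game in arbitrary, nearly regular and multi-communities networks, respectively. Section VII concludes. The proofs are in Appendices A to C.

## II. Related work

Besides the complete graph, [1] treats complete bipartite graphs and gives a heuristic for cliques that share one node. Hota and Sundaram [4] point out this restriction on the topology. They reach general degree distributions by passing to the coarser degree-based approximation, with infinitesimal players; see also [5]. Omić *et al.* [6] use NIMFA on general graphs, but their players choose curing rates. Saha *et al.* [7] prove existence and PoA bounds for a game whose costs depend only on whether a spectral radius exceeds the threshold. We know of no earlier tight PoA bound for the game of [1] on general graphs.

The closest results in form concern the inoculation game of Aspnes *et al.* [8], in which one outbreak infects a whole unprotected component. DiCicco *et al.* [9] prove that its worst PoA has order $\sqrt{N\Delta}$; the upper bound had been stated in [10]. Their upper bound counts components, which does not control SIS costs. Kumar *et al.* [11] limit the outbreak to a given number of hops. They obtain the bound $\Delta+1$ for one hop, and non-existence and hardness results for intermediate limits.

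Several of our tools are standard. Comparison with a star appears, for a discrete-time model, in [12]. Our lower bound combines division by a Perron vector with the series law for electrical networks [13]. The spectral bound adapts the Laplacian form of Hoffman's ratio bound [14]. The procedure of Section VI is in the spirit of the sequential constructions for congestion games with player-specific costs [15].

## III. SIS epidemics on networks

Let $G$ be a simple undirected graph with node set $V$, $|V|=N$, adjacency matrix $A$ and degrees at most $\Delta$, where $\Delta\ge1$. We write $\|x\|=\sum_i|x_i|$ and
$$f(x)=\frac{x}{1-x},\qquad g(x)=f^{-1}(x)=\frac{x}{1+x}.$$

### A. The steady state

If $U\subseteq V$ is the set of unprotected nodes, the NIMFA steady-state equations are
$$f(v_i)=\tau\sum_jA_{ij}v_j\quad(i\in U),\qquad v_i=0\quad(i\notin U).\tag{1}$$
Consider a component of $G[U]$ with spectral radius $\lambda$. If $\tau\lambda\le1$, the only solution on it with entries in $[0,1)$ is zero. If $\tau\lambda>1$, there is exactly one other such solution, and it is positive [3].

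The metastable state $v(U)$ is the largest solution of (1). It is the decreasing limit of the iteration $v_i\leftarrow g(\tau(Av)_i)$, $i\in U$, started from the indicator of $U$. Hence $v(U)$ does not decrease when nodes or links are added. We call this *monotonicity*, and we write $w=v(V)$. Two further standard facts will be needed.

**Proposition 1.** *Let $v=v(U)$. Every real vector $x$ supported on $U$ satisfies*
$$\tau x^TAx\le\sum_{i\in U}\frac{x_i^2}{1-v_i}.\tag{2}$$
*If $i\in U$ has $D$ neighbors in $U$, then*
$$f(v_i)\ge\frac{\tau^2D-1}{1+\tau}.\tag{3}$$

### B. The effect of protecting a set of nodes

Linear estimates of the effect of protection diverge at the threshold. The following cubic estimates hold for every $\tau$. We denote by $\partial O$ the set of nodes outside $O$ that have a neighbor in $O$.

**Proposition 2.** *For $U,O\subseteq V$, let $v=v(U)$ and $z=v(U)-v(U\setminus O)$. Then*
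$$\sum_{i\notin O}z_i^2f(v_i)\le\sum_{o\in O}v_of(v_o),\tag{4}$$
$$\sum_{i\notin O\cup\partial O}z_i^2f(v_i)\le\Delta|O|.\tag{5}$$

Since $0\le z_i\le f(v_i)$, both inequalities bound a sum of the cubes $z_i^3$. This is the source of the exponent $2/3$.

## IV. Game model on an arbitrary network

We measure costs in units of $H$ and put $q=C/H>0$. A node that invests pays $q$, and a node $i\in U$ pays $v_i(U)$. The social cost and its optimum are
$$S(U)=q|V\setminus U|+\|v(U)\|,\qquad S^{opt}=\min_US(U).$$
In a mixed profile, each node $i$ belongs to $U$ independently with probability $\pi_i$. Its expected cost when it does not invest is $\bar v_i=\mathbb E\,v_i(U\cup\{i\})$.

**Definition 1.** A profile is a *Nash equilibrium* if $\bar v_i\le q$ whenever $\pi_i>0$, and $\bar v_i\ge q$ whenever $\pi_i<1$. It is *pure* if every $\pi_i$ is $0$ or $1$.

An equilibrium exists by Nash's theorem. The PoA is the largest value of $\mathbb E\,S(U)/S^{opt}$ over all equilibria. If a pure equilibrium exists, $\mathrm{PoA}_p$ is the largest value over pure equilibria. When $S^{opt}=0$, we have $w=0$ and every equilibrium costs zero, so we set both ratios to $1$.

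For fixed $q$, let $\mathrm{PoA}(N,\Delta)$ and $\mathrm{PoA}_p(N,\Delta)$ be the suprema of these ratios over all $\tau>0$ and all connected graphs with at most $N$ nodes and degrees at most $\Delta$.

**Theorem 1.** *Fix $q>0$. For $11\le\Delta<N$, both $\mathrm{PoA}(N,\Delta)$ and $\mathrm{PoA}_p(N,\Delta)$ are*
$$\begin{cases}\Theta(\Delta+N^{2/3}),&q<1,\\ \Theta(\Delta^{1/3}N^{2/3}),&q\ge1,\end{cases}$$
*with constants that depend only on $q$. If $q<1$, $\Delta\to\infty$ and $\Delta=o(N^{2/3})$, then*
$$\mathrm{PoA}_p(N,\Delta)=(1+o(1))\,\frac{N^{2/3}}{(q(1-q))^{1/3}}.$$

The theorem follows directly from the upper bounds in Propositions 3 and 6 and the lower bounds in Proposition 7.

### A. Pure strategies

*1) Performance of the equilibria.* The upper bounds need no assumption on the topology or on the spreading rate.

**Proposition 3.** *If $q<1$ and a pure equilibrium exists, then*
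$$\mathrm{PoA}_p\le1+\frac{4\Delta}{q^3}+\frac{N^{2/3}}{(q(1-q))^{1/3}}.$$
*If $q\ge1$, the only equilibrium is $U=V$, and $\mathrm{PoA}\le1+\Delta+\Delta^{1/3}N^{2/3}$.*

When $q<1$, a node stays unprotected only if its own risk is at most $q$. By (4), this limits the harm that it causes, whatever its degree. When $q\ge1$, heavily infected hubs also stay unprotected, which accounts for the factor $\Delta^{1/3}$.

*2) Existence.* The existence hypothesis in Proposition 3 is not automatic. Although links are undirected, saturation can make the influence of one node on another stronger than the reverse influence.

**Proposition 4.** *Let $\tau>0$ and let $L\ge(1+3\tau)/\tau^2$ be an integer. There are a connected graph on $9+3L$ nodes and a nonempty open interval of values of $q$ for which no pure equilibrium exists. For $\tau\ge4$, 12 nodes suffice.*

These games have no exact or ordinal potential, since a minimizer of a potential would be a pure equilibrium.

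**Proposition 5.** *For every $\tau>0$ there is $q_0<1$ with the following property. For each fixed $q\in(q_0,1)$, it is NP-hard to decide whether the game on a given graph has a pure equilibrium, even if the degrees are bounded by a constant that depends only on $\tau$ and $q$.*

### B. Mixed strategies

By Proposition 4, a guarantee for all networks must cover mixed equilibria. Here only the *mean* risk of an unprotected node is at most $q$. Since $f$ is unbounded, this does not directly control the right side of (4). We use the independence of the decisions to recover the same order.

**Proposition 6.** *For every $q\in(0,1)$ there is a constant $c(q)$ such that, on every graph and for every $\tau$,*
$$\mathrm{PoA}\le1+\frac{4\Delta}{q^3}+c(q)N^{2/3}.$$

### C. Tightness of the bounds

**Proposition 7.** *Fix $q>0$ and let $11\le\Delta<N$. Then $\mathrm{PoA}_p(N,\Delta)$ is at least*

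1. *$\Delta$, if $q<1$;*
2. *$cN^{2/3}$ for all large $N$, already with $\tau=1/5$ and degrees at most $11$;*
3. *$c\Delta^{1/3}N^{2/3}$, if $q\ge1$;*
4. *$(1-o(1))N^{2/3}/(q(1-q))^{1/3}$, if $q<1$ and $\Delta\to\infty$.*

*Here $c>0$ depends only on $q$. In the examples for 2) to 4), not investing is strictly dominant for every node.*

The last sentence shows that these losses cannot be avoided by selecting a better equilibrium.

## V. Game model in nearly regular networks

The graphs of Proposition 7 are irregular. When the degrees are comparable and the minimum degree is large enough, the following bound is much smaller.

**Proposition 8.** *Let $d$ be the minimum degree and $\mu$ the largest Laplacian eigenvalue of $G$. If $\tau d>1$, then*
$$\mathrm{PoA}\le\frac{\mu}{d-1/\tau}\cdot\frac{\min\{q,\,1-1/(\tau\Delta)\}}{\min\{q,1\}}.$$

**Corollary 1.** *On every regular graph and for every $\tau$, $\mathrm{PoA}\le2\max\{1,H/C\}$. On the complete graph with $\tau(N-1)>1$,*
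$$\mathrm{PoA}\le\min\left\{\frac{N}{N-1-1/\tau},\ \frac{N}{N-1}\max\Big\{1,\frac HC\Big\}\right\}.$$

The first term of the minimum is the bound proved for pure equilibria in [1, Corollary 2]. The second term stays finite as $\tau$ decreases to the threshold.

## VI. Game model in multi-communities networks

The multi-communities network of [1] consists of cliques that share one core node, which never invests. Community $m$ has $N_m$ players, and its links have spreading rate $\tau_m$. The heuristic in [1] holds the infection probability $u_\infty$ of the core fixed while the players choose. The following procedure accounts for the effect of each deviation on $u_\infty$.

1. For every $m$ and $1\le n\le N_m$, let $\theta_{m,n}=f(q)/\tau_m-(n-1)q$.
2. Start with $n_m=0$ unprotected players in every community.
3. Scan the pairs $(m,n)$ in order of non-increasing $\theta_{m,n}$. If $n_m=n-1$, tentatively raise $n_m$ to $n$. Keep the change exactly when the resulting $u_\infty$ is at most $\theta_{m,n}$.

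**Proposition 9.** *For $q<1$ and all sizes $N_m$ and rates $\tau_m>0$, the procedure returns a pure Nash equilibrium after at most $\sum_mN_m$ steady-state evaluations.*

For $q\ge1$, the profile in which nobody invests is an equilibrium, so a pure equilibrium always exists in this network.

## VII. Conclusions

We have determined the worst-case order of the PoA of the mean-field SIS investment game for fixed costs and $11\le\Delta<N$. Regularity keeps the PoA bounded, whereas bounded degree does not. Pure equilibria always exist in multi-communities networks, but not in general networks.

We have not determined the order for $3\le\Delta\le10$, or the leading constant for mixed equilibria. As in [1], all results concern NIMFA rather than the exact Markov process.

## Appendix

### A. Proofs of the propositions on the epidemic

**Proposition 1.** It suffices to prove (2) on each component of $G[U]$. Where $v=0$, it follows from $\tau\lambda\le1$. Where $v>0$, sum $2x_ix_j\le x_i^2v_j/v_i+x_j^2v_i/v_j$ over the links and use (1).

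Inequality (3) is trivial if $\tau^2D\le1$. Otherwise, the center of a star with $D$ leaves has a probability $y>0$ with $f(y)=\tau Dg(\tau y)$. Solving gives $f(y)=(\tau^2D-1)/(1+\tau)$, and $v_i\ge y$ by monotonicity. ∎

**Proposition 2.** Let $R=U\setminus O$, $y=v(R)$ and $s_i=\tau\sum_{o\in O}A_{io}v_o$. For $i\in R$, subtracting the two systems (1) gives
$$e_i:=\frac{z_i}{(1-v_i)(1-y_i)}=s_i+\tau\sum_{j\in R}A_{ij}z_j.$$
Multiply by $z_i$, sum over $R$, and apply (2) for the set $R$. Since $z_i^2/(1-y_i)=z_ie_i(1-v_i)$, we obtain
$$\sum_{i\in R}z_ie_iv_i\le\sum_{i\in R}z_is_i.\tag{6}$$
Each term on the left is at least $z_i^2f(v_i)$. Since $z\le v$, the right side is at most $\sum_{o\in O}v_o\tau(Av)_o=\sum_{o\in O}v_of(v_o)$. This proves (4).

For $i\in R\setminus\partial O$ we have $s_i=0$. For $i\in R\cap\partial O$ we have $s_i\le e_i$, so
$$z_is_i-z_ie_iv_i\le\frac{z_i^2}{1-y_i}\le1.$$
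Moving the terms of $\partial O$ to the right side of (6) and using $|\partial O|\le\Delta|O|$ proves (5). ∎

### B. Proofs of the propositions in an arbitrary network

Throughout, $O$ is the set of investors in a social optimum and $u=v(V\setminus O)$, so that $S^{opt}=q|O|+\|u\|$. Every $u_i$ is at most $q$, because otherwise protecting $i$ would lower its cost and raise no other cost.

**Proposition 3.** Let $q<1$. Consider any equilibrium, pure or mixed, and put $v=v(U)$ and $B=\sum_{o\in O}v_of(v_o)$. We bound three parts of the expected social cost.

(i) Each node can guarantee cost $q$, so the nodes of $O$ pay at most $q|O|$ in total.

(ii) A node outside $O$ that invests with positive probability has $w_i\ge q$. At most $\Delta|O|$ such nodes lie in $\partial O$, and at most $2\|u\|/q$ have $u_i\ge q/2$. Each remaining one satisfies $(w_i-u_i)^2f(w_i)\ge q^3/(4(1-q))$. By (5) for the set $V$, there are at most $4(1-q)\Delta|O|/q^3$ of them. Since $1+4(1-q)/q^3\le4/q^3$, the investment cost outside $O$ is at most $4\Delta|O|/q^2+2\|u\|$.

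(iii) By $v(U\setminus O)\le u$, (4) and Hölder's inequality, $\sum_{i\notin O}v_i\le\|u\|+N^{2/3}B^{1/3}$.

Adding the three parts and applying Jensen's inequality gives
$$\mathbb E\,S(U)\le\Big(1+\frac{4\Delta}{q^3}\Big)S^{opt}+N^{2/3}(\mathbb EB)^{1/3}.\tag{7}$$
At a pure equilibrium every $v_o$ is at most $q$, so $B\le|O|q^2/(1-q)$. Since $|O|^{1/3}\le|O|\le S^{opt}/q$, the first bound follows.

If $q\ge1$, not investing is strictly dominant. By (5) and Hölder's inequality,
$$\|w\|\le\|u\|+(1+\Delta)|O|+N^{2/3}(\Delta|O|)^{1/3}.$$
The second bound follows from $S^{opt}\ge|O|+\|u\|$. ∎

**Proposition 4.** *An asymmetric coupler.* A *coupler* from a node $i$ to a node $j$ consists of two new nodes $a,b$ and the links $ab$, $ai$, $bi$, $aj$. Suppose that $a$ and $b$ are unprotected, and that $i$ and $j$ have probabilities $x,y\in[0,1]$ with $x+y>0$. The probabilities of the new nodes solve
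$$a=g(\tau(x+y+b)),\qquad b=g(\tau(x+a)).$$
Eliminating $b$ gives a fixed-point equation for an increasing concave map of $[0,1]$ into $(0,1)$. The solution $a(x,y),b(x,y)$ is therefore unique, and it is continuous and non-decreasing in $(x,y)$. For $t\in(0,1]$, define
$$\omega^+(t)=a(t,t)-a(0,t),\qquad\omega^-(t)=(a+b)(t,t)-(a+b)(t,0).$$
These measure the influence of $i$ on $j$ and of $j$ on $i$, respectively. We claim that
$$\omega^+(t)>\omega^-(t)\ge0.\tag{8}$$

The second inequality follows from monotonicity in $y$. For the first, let $\chi(x)=g(\tau(t+x))$, which is increasing and strictly concave on $[-t,\infty)$. Its positive fixed point is $\gamma=a(t,0)=b(t,0)$. We have
$$b(t,t)=\chi(a(t,t)),\qquad a(0,t)=\chi(b(0,t)),$$
$$a(t,t)=\chi(b(t,t)+t),\qquad b(0,t)=\chi(a(0,t)-t).$$
If $a(t,t)=b(0,t)$, the first line would give $b(t,t)=a(0,t)$, and the second would then give $a(t,t)>b(0,t)$. Hence $a(t,t)\ne b(0,t)$.

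Put $\xi=(b(t,t)+a(0,t))/2$ and $\eta=(a(t,t)+b(0,t))/2$. Concavity gives $\xi<\chi(\eta)$ and $\eta\le\chi(\xi)$. Thus $\xi<\chi(\chi(\xi))$, which forces $\xi<\gamma$. Since $\omega^+(t)-\omega^-(t)=2(\gamma-\xi)$, (8) follows.

*The graph.* Take three hubs, couplers $1\to2\to3\to1$, and $L$ leaves at each hub. Non-hubs have degree at most $3$, so they always satisfy $f(v_i)<3\tau$.

Suppose that only hub 3 invests, and let $t_1,t_2$ be the probabilities of hubs 1 and 2. By (3) with $D=L+3$, both satisfy $f(t_i)\ge3\tau$. If $t_1=t_2=t$, their equations read
$$f(t)/\tau=Lg(\tau t)+(a+b)(t,t)+a(0,t),$$
$$f(t)/\tau=Lg(\tau t)+a(t,t)+(a+b)(t,0).$$
This gives $\omega^+(t)=\omega^-(t)$, contrary to (8). So $t_1\ne t_2$, and we take any $q$ strictly between them.

Now $f(q)>3\tau$, so non-hubs never invest at equilibrium. When exactly two hubs are unprotected, one is above $q$ and the other is below. By rotational symmetry, each hub is the upper one in exactly one pair. Monotonicity then gives a profitable deviation from every profile:

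- If all hubs invest, any hub gains by not investing.
- If exactly one hub is unprotected, its partner in the pair where it is the upper one gains by not investing.
- If two or three hubs are unprotected, one of them is above $q$ and gains by investing. ∎

**Proposition 5.** After reversing arcs, a *kernel* of a digraph is a set that contains a vertex if and only if it contains none of its in-neighbors. Deciding whether a kernel exists is NP-complete for digraphs whose in-degrees and out-degrees are at most $2$ [16]. We reduce from this problem.

*Amplifying the asymmetry.* Write $\omega^\pm=\omega^\pm(1)$. By (8), we can fix an even $m$ with $m(\omega^+-\omega^-)\ge\omega^-+3$. Replace each arc by a directed path of $m+1$ arcs, and give these arcs the multiplicities $m_e=m,m+1,\dots,2m$, in this order. Membership in a kernel alternates along the path, so the last inner vertex copies the original tail. The existence of a kernel is thus preserved.

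Let $m_i^{in}$ and $m_i^{out}$ be the total multiplicities entering and leaving $i$. Their sum is at most $6m$. Every arc $e$ entering $i$ has $m_e\ge m$ and $m_i^{out}\le m_e+1$, so
$$m_e\omega^+\ge m_i^{out}\omega^-+3.\tag{9}$$

*The graph.* Make every vertex a hub, and replace each arc $e$ by $m_e$ couplers in the same direction. Put $r_i=m_i^{in}a(0,1)+m_i^{out}(a+b)(1,0)$. Attach $L_i$ leaves to hub $i$, where $L_i$ is chosen so that
$$\theta_i:=f(q)/\tau-L_ig(\tau q)-r_i\in[m_i^{out}\omega^-+1,\ m_i^{out}\omega^-+2].$$
Since $0<g(\tau q)<1$, this is possible for $q$ close to $1$. As $q\to1$, we have $L_i\to\infty$ uniformly over all hubs and input digraphs. We also require $f(q)>3\tau$, so that not investing is strictly dominant for non-hubs. Assume from now on that they do not invest.

*Best responses.* For an unprotected hub $i$, let $\sigma_i$ be the sum of the probabilities of the coupler nodes adjacent to $i$. By (3), the probabilities of unprotected hubs tend uniformly to $1$ as $q\to1$. By continuity of $a$ and $b$, there is $q_0<1$, depending only on $\tau$, such that for $q\in(q_0,1)$,
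$$\Big|\sigma_i-r_i-\omega^+\!\!\sum_{e=(j,i),\,j\in U}\!\!m_e-\omega^-\!\!\sum_{e=(i,j),\,j\in U}\!\!m_e\Big|<1.$$
If no in-neighbor of $i$ is unprotected, this gives $\sigma_i-r_i<\theta_i$. Otherwise, (9) gives $\sigma_i-r_i>\theta_i$.

With $\sigma_i$ held fixed, the function $x\mapsto(L_ig(\tau x)+\sigma_i-f(x)/\tau)/x$ is strictly decreasing on $(0,1)$ and vanishes at $v_i$. Hence $v_i-q$ has the sign of $\sigma_i-r_i-\theta_i$. So a hub strictly prefers not to invest when all its in-neighbors invest, and strictly prefers to invest otherwise. Pure equilibria thus correspond to kernels.

For fixed $\tau$ and $q$, the number $L_i$ can be read from a finite table indexed by $(m_i^{in},m_i^{out})$. The graph therefore has bounded degree and is constructed in polynomial time. ∎

**Proposition 6.** Suppose first that $\tau>2$. By (3), every non-isolated node outside $O\cup\partial O$ has $u_i>1/2$. At equilibrium, isolated nodes pay nothing and the others pay at most $q$. So $\mathbb E\,S(U)\le q(1+\Delta)|O|+2\|u\|\le(1+\Delta)S^{opt}$.

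Now let $\tau\le2$. By (7), it suffices to show that $(\mathbb EB)^{1/3}\le c(q)S^{opt}$. We may assume $O\ne\emptyset$. Put $v=v(U)$ and
$$T=\{i\notin O:\pi_i=1\},\qquad Y=\sum_{j\notin T}v_jf(v_j).$$
We bound $\mathbb EB$ in terms of $\mathbb EY$, and then $\mathbb EY$ in terms of $\mathbb EB$.

*Step 1: unprotected neighbors.* Fix $o\in O$ with $\pi_o>0$, and let $D_o$ be its number of neighbors in $U$. Independence gives
$$\mathbb E\frac1{D_o+1}=\int_0^1\mathbb E\,s^{D_o}\,ds\le\int_0^1e^{-(1-s)\mathbb ED_o}\,ds\le\frac1{\mathbb ED_o}.$$
By (3) and $\tau\le2$,
$$1-v_o(U\cup\{o\})\le\frac{1+\tau}{\tau^2D_o+\tau}\le\frac6{\tau^2(D_o+1)}.$$
The left side has mean at least $1-q$. Therefore
$$\tau^2\,\mathbb ED_o\le6/(1-q).\tag{10}$$

*Step 2: bounding $\mathbb EB$.* Consider an outcome with $o\in U$, and let $y=v(T\cup\{o\})$. Since $T\subseteq U$ in every outcome, we have $y\le v$ and $y_o\le\bar v_o\le q$.

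Let $h=\tau\sum_{i\in T}A_{oi}v_i$. Apply (2) for the set $T\cup\{o\}$ to the vector that equals $v$ on $T$ and $(1-q)h$ at $o$:
$$\tau\sum_{i,j\in T}A_{ij}v_iv_j+2(1-q)h^2\le\sum_{i\in T}v_if(v_i)+(1-q)h^2.$$
By (1), this gives
$$(1-q)h^2\le\tau\sum_{i\in T,\,j\notin T}A_{ij}v_iv_j\le Y.$$
The Cauchy–Schwarz inequality gives $f(v_o)-h=\tau\sum_{j\notin T}A_{oj}v_j\le\tau\sqrt{D_oY}$. Hence
$$v_of(v_o)\le\big((1-q)^{-1/2}+\tau\sqrt{D_o}\big)\sqrt Y,$$
which also holds when $o\notin U$. Take expectations, use Cauchy–Schwarz and (10), and sum over $o$. Since $1+\sqrt6<4$,
$$(\mathbb EB)^2\le\frac{16|O|^2}{1-q}\,\mathbb EY.\tag{11}$$

*Step 3: bounding $\mathbb EY$.* Let $j\notin T\cup O$ with $\pi_j>0$. Then $j$ uses both actions, so $\mathbb E[v_j\mid j\in U]=q$. Increasing functions of one random variable have non-negative covariance. Applying this to $v_j$ and $v_jf(v_j)$, conditionally on $j\in U$, gives
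$$q\,\mathbb E[v_jf(v_j)]\le\mathbb E[v_j^2f(v_j)].$$

Let $z=v-v(U\setminus O)$, so that $z\ge v-u$, and let $\rho=\sqrt q$. If $u_j\le\rho v_j$, then $z_j\ge(1-\rho)v_j$. Otherwise $v_j<u_j/\rho\le\rho$, because $u_j\le q$, and so $v_j^2f(v_j)\le u_j/(1-\rho)$. In both cases,
$$v_j^2f(v_j)\le\frac{z_j^2f(v_j)+u_j}{(1-\rho)^2}.$$
Summing over $j$ and using (4), we obtain
$$\mathbb EY\le\mathbb EB+\frac{\mathbb EB+\|u\|}{q(1-\rho)^2}.\tag{12}$$

*Step 4: conclusion.* By (11) and (12), $(\mathbb EB)^2\le c_1|O|^2(\mathbb EB+\|u\|)$, where $c_1$ depends only on $q$. Hence $\mathbb EB\le\max\{\|u\|,\,2c_1|O|^2\}$. The number $S^{opt}/q$ is at least each of $1$, $|O|$ and $\|u\|$. Therefore $\mathbb EB\le\max\{1,2c_1\}(S^{opt}/q)^3$, as required. ∎

**Proposition 7.** *Item 1).* Take a star with $\Delta$ leaves and $\tau>1/(1-q)$, and let exactly the leaves invest. The center pays $0$, and a deviating leaf would pay $1-1/\tau>q$. This equilibrium costs $q\Delta$, while protecting only the center costs $q$.

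*The construction for items 2) to 4).* We build a graph that lies exactly at the epidemic threshold, and then add one node. For $k,m\ge1$, take a rooted tree with levels $0,\dots,k+m$ in which

- the root has 10 children;
- nodes at levels $1,\dots,k-1$ have 6 children;
- nodes at level $k$ have 3 children;
- nodes at levels $k+1,\dots,k+m-1$ have 4 children.

The level sizes are $b_0=1$, $b_\ell=10\cdot6^{\ell-1}$ for $1\le\ell\le k$, and $b_{k+j}=3\cdot4^{j-1}b_k$ for $1\le j\le m$. Split the last level into groups of five and make each group a clique. In the resulting graph, the vector with value $2^{-\min\{\ell,k\}}$ on level $\ell$ is an eigenvector with eigenvalue $5$, because $10/2=2+6/2=2+3=1+4=5$.

To obtain $G(k,m,p,s)$, take $p$ disjoint copies of this graph. Replace each node by $s$ pairwise non-adjacent nodes and each link by a complete bipartite graph. Finally, add a node $o$ adjacent to all $ps$ nodes of level $0$. The graph is connected, and its maximum degree is $\max\{10s+1,ps\}$.

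Set $\tau=1/(5s)$, and let $\phi$ have the value $\phi_{(\ell)}=(5/p)2^{-\min\{\ell,k\}}$ on level $\ell$. On the graph without $o$, we have $\tau A\phi=\phi$ and $\phi>0$. Protecting $o$ thus removes the epidemic, so $S^{opt}\le q$. Adding $o$ strictly increases the spectral radius, so $w>0$.

Call the levels $\ell\ge k$ the *bulk*. It has $n=ps4^mb_k$ nodes, and the whole graph has at most $(1+4^{-m})n$ nodes. With $\Gamma=n\phi_{(k)}^3$, a geometric sum gives
$$\Gamma\le\sum_{i\ne o}\phi_i^3\le\Gamma+750s/p^2.\tag{13}$$

*The steady state.* The iteration of Section III preserves constancy on levels. So $\psi_i=w_i/\phi_i$ has a common value $\psi_{(\ell)}$ on level $\ell$. Put $t=w_o$. Since $\tau ps\phi_{(0)}=1$, the equation of $o$ reads $\psi_{(0)}=f(t)$.

For $i\ne o$, use $f(w_i)=w_i+w_if(w_i)$ and the eigenvector equation to rewrite (1) as
$$\phi_iw_if(w_i)=\tau\sum_{j\ne o}A_{ij}\phi_i\phi_j(\psi_j-\psi_i)+\tau A_{io}\phi_it.\tag{14}$$
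Summing over all $i\ne o$ gives
$$t=\sum_{i\ne o}\phi_iw_if(w_i)=\sum_{i\ne o}\frac{\phi_i^3\psi_i^2}{1-w_i}.\tag{15}$$
Summing (14) only over the levels greater than $\ell$, for $0\le\ell<k+m$, gives $0\le c_\ell(\psi_{(\ell)}-\psi_{(\ell+1)})\le t$, where
$$c_\ell=\tau ps^2b_{\ell+1}\phi_{(\ell)}\phi_{(\ell+1)}=\frac{25s}p\Big(\frac32\Big)^{\min\{\ell,k\}}4^{\max\{\ell-k,0\}}.$$
Thus $\sum_\ell1/c_\ell\le r:=3p/(25s)$. Since $t\le f(t)$, every $i\ne o$ satisfies
$$(1-r)f(t)\le\psi_i\le f(t),\qquad w_i\le5f(t)/p<1,$$
where $5f(t)/p$ is the value of $w$ on level $0$. If $r<1$, these bounds, together with (13) and (15), yield
$$(1-r)^2\Gamma\le\frac{(1-t)^2}t\le\frac{\Gamma+750s/p^2}{1-5f(t)/p},\tag{16}$$
$$\sum_{i\in\text{bulk}}w_i\ge(1-r)f(t)\,\Gamma^{1/3}n^{2/3}.\tag{17}$$
Whenever all entries of $w$ are below $q$, not investing is strictly dominant by monotonicity, and the PoA is at least $\|w\|/q$.

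*Item 2).* Take $p=s=1$. Then $r=3/25$, $\Gamma=\frac{625}3\,4^m(3/4)^k$ and $n=\Gamma8^k/125$. Let $\Gamma_0=30/\min\{q,1\}$, and let $k$ be the largest integer with $\Gamma_08^{k+1}/125\le N$. For large $N$, there is $m\ge1$ with $\Gamma_0\le\Gamma<4\Gamma_0$. Then $N/64\le n\le N/2$, so the graph has at most $N$ nodes.

The left inequality of (16) gives $f(t)\le t/(1-t)^2\le2/\Gamma_0$. All entries of $w$ are therefore at most $\min\{q,1\}/3$. The right inequality of (16) now bounds $t$ from below by a positive constant that depends only on $q$. The claim follows from (17).

*Item 3).* Here nobody invests at equilibrium. If $N/\Delta$ exceeds a suitable constant depending on $q$, choose $k$ and $m$ as in item 2) for the size $\lfloor N/\Delta\rfloor$. The graph $G(k,m,\Delta,1)$ has at most $N$ nodes and maximum degree $\Delta$. It consists of $\Delta$ copies of $G(k,m,1,1)$ that share only $o$. Monotonicity and (17) for each copy give $\|w\|=\Omega(\Delta(N/\Delta)^{2/3})$, while $S^{opt}\le q$.

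If $N/\Delta$ is below that constant, take a star with $\Delta$ leaves and $\tau=2$. By (3), $\|w\|\ge\Delta/2=\Omega(\Delta^{1/3}N^{2/3})$, and again $S^{opt}\le q$.

*Item 4).* Fix $t_0\in(0,q)$ and a large integer $j$, and put $\Gamma_0=(1-t_0)^2/t_0$. Implied constants depend only on $t_0$, and $N$ is large in terms of $j$ and $t_0$.

The numbers $p2^k$ with $j^2\le p\le2j^2$ and $k\ge1$ have consecutive ratios at most $1+j^{-2}$. So we can choose $p$ and $k$ with $\phi_{(k)}^3=(1+O(1/j))\Gamma_0/N$. Then $pb_k=o(N)$. Similarly, the numbers $s4^m$ with $j^3\le s\le4j^3$ and $m\ge j$ have consecutive ratios at most $1+j^{-3}$. So we can choose $s$ and $m$ with $(1-2/j)N\le n\le(1-1/j)N$. The graph has at most $N$ nodes. Its degrees are bounded in terms of $j$, hence eventually by $\Delta$.

With these choices, $r$, $s/p^2$ and $|\Gamma-\Gamma_0|$ are all $O(1/j)$. The left inequality of (16) gives $f(t)=O(1)$, so $w_i=O(j^{-2})$ for $i\ne o$. The two inequalities of (16) then give $t=t_0+O(1/j)$. For large $j$, all entries of $w$ are thus below $q$. By (17), the PoA is at least
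$$(1-O(1/j))\,\frac1q\Big(\frac{t_0^2}{1-t_0}\Big)^{1/3}N^{2/3}.$$
Divide by $N^{2/3}$ and let $N\to\infty$, then $j\to\infty$, and then $t_0\to q$. ∎

### C. Proofs for nearly regular and multi-communities networks

**Proposition 8.** Let $O$ and $u$ be as in Appendix B. Put $x_i=1-u_i$ outside $O$ and $x_i=0$ on $O$, and let $X=\sum_ix_i$. Then $S^{opt}\ge\min\{q,1\}(N-X)$, and (2) gives $\tau x^TAx\le X$.

The Laplacian quadratic form of $x$ is at most $\mu(\sum_ix_i^2-X^2/N)$. Since $\mu\ge d$ and $\sum_ix_i^2\le X$,
$$\frac X\tau\ge x^TAx\ge(d-\mu)X+\frac{\mu X^2}N.$$
Hence $N-X\ge N(d-1/\tau)/\mu$, which also holds if $X=0$.

Equation (1) at a largest entry of $w$ shows that every $w_i$ is at most $1-1/(\tau\Delta)$. So at any equilibrium each node pays at most $\min\{q,1-1/(\tau\Delta)\}$ in expectation. Dividing the two estimates proves the claim. ∎

**Corollary 1.** On a $d$-regular graph with $\tau d\le1$, we have $w=0$ and $\mathrm{PoA}=1$. If $\tau d>1$, Proposition 8 with $\Delta=d$ bounds the PoA by both $\mu/(d-1/\tau)$ and $(\mu/d)\max\{1,1/q\}$. Every $d$-regular graph has $\mu\le2d$, and the complete graph has $d=N-1$ and $\mu=N$. ∎

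**Proposition 9.** Monotonicity and the threshold criterion [3] remain valid when $\tau A$ is replaced by the matrix of link rates. If community $m$ has $n\ge1$ unprotected players, their common probability $v$ satisfies $f(v)=\tau_m((n-1)v+u_\infty)$.

We claim that $v-q$ has the sign of $u_\infty-\theta_{m,n}$. If $u_\infty>0$, the function $x\mapsto n-1+(u_\infty-f(x)/\tau_m)/x$ is strictly decreasing, vanishes at $v$, and equals $(u_\infty-\theta_{m,n})/q$ at $q$. If $u_\infty=0$, then $v=0$, and the threshold criterion for the clique with the core gives $\tau_mn\le1$. Thus $\theta_{m,n}\ge nf(q)-(n-1)q>0$, and both signs are negative. This proves the claim.

If the procedure accepts any pair, the final $u_\infty$ is at most the last accepted threshold, and hence at most every accepted threshold. By the claim, no unprotected player gains by investing.

Suppose that $n_m<N_m$ at the end. Since $\theta_{m,n}$ strictly decreases in $n$, the pair $(m,n_m+1)$ was tested and rejected. The other counts have not decreased since then. By monotonicity, raising $n_m$ would still give $u_\infty>\theta_{m,n_m+1}$. By the claim, no investor gains by deviating. Each pair is tested at most once, which gives the stated number of evaluations. ∎
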